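\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newtheorem{notation}[equation]{Notation}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Mtwo}{\mathcal{M}_{2}(\mathbb{C})}
\newcommand{\Dom}{\mathbf{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ad}{\mathrm{Ad}}
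\newcommand{\w}{\omega}
\newcommand{\stoch}{\rightsquigarrow}

\title{A dichotomy theorem for non-commutative Bayesian inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayes' rule involves a class of channels, a way of reversing them, and a notion of almost everywhere equality. We leave all three unspecified and allow priors without full support. We require only that the rule apply to states, unit maps, and isomorphisms, that it invert isomorphisms, and that it respect sequential and parallel composition. For finite-dimensional $C^*$-algebras, and for von Neumann algebras with normal states, we prove that exactly two non-trivial equivalence relations on channels are compatible with both compositions and have closed classes. They are the almost everywhere equivalence of Parzygnat and Russo, and agreement on the support of the prior. Modulo the first, every rule satisfies the Parzygnat--Russo Bayes condition, even on arbitrary unital $C^*$-algebras. Thus a channel can be reversed by some such rule if and only if it has a Bayesian inverse in their sense. Modulo the second, every rule in finite dimensions is the Petz recovery map twisted by a character of the positive reals, whatever its domain. Finally, a rule defined on all channels forces the second relation. This last result needs no closedness, only that distinct binary symmetric channels remain distinct.
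\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and outline}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Bayesian inference turns a prior and a description of how causes produce effects into a description of how effects point back to causes. The result is determined only up to events of probability zero. A Bayes' rule therefore always comes with a notion of almost everywhere (a.e.) equality, and in quantum theory there are competing candidates for both~\cite{PF23,Pa24}. Two proposals will concern us. To describe them, let a \define{channel} $F:(\mB,\xi)\stoch(\mA,\w)$ be a completely positive unital (CPU) map between algebras with states such that $\w\circ F=\xi$. The prior $\w$ need not be faithful.

The first proposal is due to Parzygnat and Russo~\cite{PR22,PR23,Pa20}, and it extends the diagrammatic treatment of the classical case~\cite{CJ19}. A channel $G:(\mA,\w)\stoch(\mB,\xi)$ is a \define{Bayesian inverse} of $F$ iff it satisfies the \define{Bayes condition}
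\begin{equation}
\label{eq:bayes}
\xi\big(G(A)B\big)=\w\big(AF(B)\big)\qquad\forall\;A\in\mA,\;B\in\mB.
\end{equation}
Two channels $F$ and $F'$ are \define{a.e.\ equivalent} iff $\w(AF(B))=\w(AF'(B))$ for all $A$ and $B$. Bayesian inverses are a.e.\ unique, but they often fail to exist. For faithful states, $F$ must intertwine the modular groups~\cite{AC82,GPRR23}, and a further obstruction for non-faithful states was found in~\cite{PR22}. Since~\eqref{eq:bayes} comes from choosing the non-positive multiplication map as a substitute for copying, one may suspect that these obstructions are artifacts of the definition. Parzygnat and Russo do not claim that their definition is canonical, and they leave open how it should be weighed against the second proposal.

That proposal is the Petz recovery map~\cite{Pe88,Le06}, which exists for every channel once both algebras are cut down to the supports of their states. Accordingly, call $F$ and $F'$ \define{support equivalent} iff $P_{\w}F(B)P_{\w}=P_{\w}F'(B)P_{\w}$ for all $B$, where $P_{\w}$ is the support of $\w$. In finite dimensions, this is the dilational equality of~\cite{FGH23}, as shown in~\cite{Pa24}. Parzygnat and Buscemi isolated the compositional properties of the Petz map~\cite{PB23}. Surace, Li, and Buscemi recently proved that these properties characterize it on matrix algebras~\cite{SLB26} (see also~\cite{BR26}). Their theorem takes two things as given: every channel is to be reversed, and support equivalent channels are to be identified.

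We assume neither of these. The axioms below are taken from~\cite{PB23}, without involutivity, but the domain of the rule and the notion of equality are now unknowns.

\begin{definition}
\label{defn:rule}
A \define{congruence} is an equivalence relation $\sim$ between channels with the same source and target that is preserved by composition and by tensor products. It is \define{closed} iff each of its classes is norm closed. It is \define{non-degenerate} iff it does not relate two different binary symmetric channels on a fair classical bit.

A \define{retrodiction rule modulo $\sim$} consists of a class $\Dom$ of channels, its \define{domain}, and an assignment of a $\sim$-class of channels $(\mA,\w)\stoch(\mB,\xi)$ to each $F:(\mB,\xi)\stoch(\mA,\w)$ in $\Dom$. We write $F^{R}$ for any member of this class. The domain must contain all states $\w:\mA\stoch\C$, all unit maps $\iota_{\w}:\C\to(\mA,\w)$, and all state-preserving $^*$-isomorphisms, and it must be closed under composition and tensor products. The assignment must satisfy
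\begin{enumerate}[({R}1)]
\itemsep0pt
\item $(F\circ F')^{R}\sim F'^{R}\circ F^{R}$ for all composable $F,F'\in\Dom$,
\item $(F\otimes F')^{R}\sim F^{R}\otimes F'^{R}$ for all $F,F'\in\Dom$, and
\item $F^{R}\sim F^{-1}$ whenever $F$ is a $^*$-isomorphism.
\end{enumerate}
\end{definition}

A rule is not assumed to be continuous or affine, or to agree with the classical Bayes' rule. The definition mentions no supports, null spaces, or copy maps. Our main result is the following.

\begin{theorem}[The dichotomy theorem]
\label{thm:main}
Work either with finite-dimensional $C^*$-algebras, or with von Neumann algebras, normal states, and normal channels. Let $R$ be a retrodiction rule with domain $\Dom$ modulo a non-degenerate congruence $\sim$. Then $\sim$ contains a.e.\ equivalence and is contained in support equivalence. If $\sim$ is closed, exactly one of the following holds.
\begin{enumerate}[i.]
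\itemsep0pt
\item The congruence is a.e.\ equivalence, and $F^{R}$ is a Bayesian inverse of $F$ for every $F\in\Dom$.
\item The congruence is support equivalence. In the finite-dimensional setting, there is then a group homomorphism $\chi:\mathbb{R}_{>0}\to U(1)$ such that $F^{R}$ is support equivalent to the $\chi$-twisted Petz map of $F$ (Definition~\ref{defn:petz}) for every $F\in\Dom$.
\end{enumerate}
If $\Dom$ contains every channel, then the second alternative holds without assuming that $\sim$ is closed.
\end{theorem}

Both alternatives occur. In finite dimensions, the theorem lists all maximal rules modulo closed non-degenerate congruences. Exactly two of these are involutive, namely Bayesian inversion and the Petz map (Corollary~\ref{cor:two}). In particular, the a.e.\ equivalence and the Bayes condition of~\cite{PR22} can both be derived from composition, and the obstructions found there apply to every rule modulo a.e.\ equivalence. The Petz map on faithful states cannot be extended to such a rule (Corollary~\ref{cor:domain}). We do not determine the rules in the second alternative for infinite-dimensional algebras. That problem includes~\cite[Conjecture~7.1]{KP26}.

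The reason for the Bayes condition is simple to describe. A controlled unitary whose control qubit has the pure prior $|0\rangle$ preserves the joint prior, whatever the unitary is, so every rule must invert it. Placing $F$ between two such gates produces a dephasing channel on the qubit, whose parameter is the right-hand side of~\eqref{eq:bayes}. Running the circuit backwards produces the complex conjugate of the left-hand side. Support equivalence escapes the resulting constraint because it identifies all dephasing channels on a pure qubit.

The paper is arranged as follows. Section~\ref{sec:background} fixes notation and verifies that the two proposals are retrodiction rules. Section~\ref{sec:examples} studies three small systems: a deterministic bit, a pure qubit, and a fair bit. Section~\ref{sec:bayes} uses them to classify the closed congruences and to derive the Bayes condition. Section~\ref{sec:support} determines all finite-dimensional rules on the supported corner and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:hypotheses} shows that neither closedness nor parallel composition can be omitted.

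%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Measure zero, Bayesian inversion, and the Petz map}
\label{sec:background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section collects known facts in the form that we need (cf.~\cite{Pa20,PB23,Pa24,SLB26}).

\begin{notation}
Unless stated otherwise, we work in one of the two settings of Theorem~\ref{thm:main}, with the spatial tensor product for von Neumann algebras. Some results also hold in the \define{$C^*$ setting} of all unital $C^*$-algebras, all states, and the minimal tensor product. Associativity and unit isomorphisms are suppressed, which is harmless by (R3). We write $\Ad_{U}(A):=UAU^*$ and $P^{\perp}:=1-P$.

The matrix units of $\Mtwo$ are $E_{ij}$ with $i,j\in\{0,1\}$, and $X:=E_{01}+E_{10}$. For $\lambda\ge0$, let $q_{\lambda}$ be the state on $\Mtwo$ with density $(E_{00}+\lambda E_{11})/(1+\lambda)$, and set $Q_{\lambda}:=(\Mtwo,q_{\lambda})$. On $\C^2$, set $p_{t}(x_0,x_1):=(1-t)x_0+tx_1$ and $z:=(1,-1)$. We identify $\mA\otimes\C^2$ with $\mA\oplus\mA$.
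\end{notation}

Let $\Hi_{\w}$ be the GNS space of $\w$, with cyclic vector $\Omega_{\w}$. By the Kadison--Schwarz inequality, a channel $F:(\mB,\xi)\stoch(\mA,\w)$ induces a contraction
\[
L_{F}:\Hi_{\xi}\to\Hi_{\w},\qquad B\Omega_{\xi}\mapsto F(B)\Omega_{\w}.
\]
The assignment $F\mapsto L_F$ preserves composition and tensor products, and it sends isomorphisms to unitaries. Directly from the definitions, $F$ and $F'$ are a.e.\ equivalent if and only if $L_F=L_{F'}$, and $G$ is a Bayesian inverse of $F$ if and only if $L_{G}=L_{F}^*$. All of this holds in the $C^*$ setting as well.

When supports are available, $L_F=L_{F'}$ says that $F(B)P_{\w}=F'(B)P_{\w}$ for all $B$. The state $\w$ is faithful on the \define{supported corner} $P_{\w}\mA P_{\w}$, and $F$ induces the channel
\[
F_{s}:P_{\xi}\mB P_{\xi}\stoch P_{\w}\mA P_{\w},\qquad F_{s}(B):=P_{\w}F(B)P_{\w}.
\]
The Kadison--Schwarz inequality gives $F(BP_{\xi}^{\perp})P_{\w}=0$, and hence $P_{\w}F(B)P_{\w}=F_{s}(P_{\xi}BP_{\xi})$, for all $B\in\mB$. It follows that $F\mapsto F_s$ preserves composition, and that $F$ and $F'$ are support equivalent if and only if $F_s=F'_s$. It also preserves tensor products, because $P_{\w\otimes\w'}=P_{\w}\otimes P_{\w'}$. These observations prove the following.

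\begin{proposition}
\label{prop:bayesisrule}
A.e.\ equivalence and support equivalence are closed non-degenerate congruences. Bayesian inversion, defined on all channels that have a Bayesian inverse, is a retrodiction rule modulo a.e.\ equivalence. The statements about a.e.\ equivalence also hold in the $C^*$ setting.
\end{proposition}

\begin{example}
\label{ex:weak}
Let $M:(\C^2,p_{1/2})\stoch Q_{3}$ be the unsharp measurement given by $M(1)=1$ and $M(z)=X/2$, and let $\rho=\mathrm{diag}(1/4,3/4)$ be the density of $q_3$. If $G$ were a Bayesian inverse of $M$, then
\[
\tfrac12\tr(X\rho A)=q_3\big(AM(z)\big)=p_{1/2}\big(G(A)z\big)
\]
would be real for every self-adjoint $A$. This is false because $X\rho\ne\rho X$. Thus $M$ has no Bayesian inverse, as also follows from the criterion for measurements in~\cite{PR22}.
\end{example}

\begin{definition}
\label{defn:petz}
Let $F:(\mB,\xi)\stoch(\mA,\w)$ be a channel between finite-dimensional algebras. Let $\rho$ and $\sigma$ be the densities of $\w$ and $\xi$ with respect to the traces that equal $1$ on minimal projections. If both states are faithful, the \define{Petz map} of $F$ is the channel
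\[
F^{\flat}(A):=\sigma^{-1/2}F^*\big(\rho^{1/2}A\rho^{1/2}\big)\sigma^{-1/2},
\]
where $F^*$ is the Hilbert--Schmidt dual. A \define{character} is a group homomorphism $\chi:\mathbb{R}_{>0}\to U(1)$, not necessarily continuous. For an arbitrary state $\w$, it defines a state-preserving automorphism $\theta_{\w}:=\Ad_{\chi(\rho)}$ of the supported corner. The \define{$\chi$-twisted Petz map} of an arbitrary channel $F$ is the channel
\[
F^{\chi}(A):=\big(\theta_{\xi}\circ(F_{s})^{\flat}\circ\theta_{\w}^{-1}\big)(P_{\w}AP_{\w})+\w(A)P_{\xi}^{\perp}.
\]
\end{definition}

The Petz map is the adjoint of $F$ for the inner products $\tr(\rho^{1/2}A^*\rho^{1/2}A')$ and $\tr(\sigma^{1/2}B^*\sigma^{1/2}B')$. Hence $\flat$ is involutive, reverses composition, preserves tensor products, and inverts isomorphisms. The continuous characters give the rotated Petz maps. We call a rule \define{involutive} iff $F^R$ can be chosen in $\Dom$ with $(F^{R})^{R}\sim F$ for every $F\in\Dom$. Bayesian inversion is involutive because the condition $L_G=L_F^*$ is symmetric.

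\begin{proposition}
\label{prop:petzisrule}
In finite dimensions, $F\mapsto F^{\chi}$ is a retrodiction rule modulo support equivalence, defined on all channels. Different characters give different rules, and the rule is involutive if and only if $\chi=1$.
\end{proposition}

\begin{proof}
Isomorphisms intertwine the automorphisms $\theta$, and $\theta_{\w\otimes\w'}=\theta_{\w}\otimes\theta_{\w'}$. So (R1)--(R3) follow from the properties of $\flat$. We also have
\[
\big((F^{\chi})_s\big)^{\flat}=\theta_{\w}\circ F_s\circ\theta_{\xi}^{-1}
\qquad\text{and}\qquad
\big((F^{\chi})^{\chi}\big)_s=\theta_{\w}^{2}\circ F_s\circ\theta_{\xi}^{-2}.
\]
For $\mu>0$ and small $\varepsilon>0$, the map $B\mapsto q_1(B)1+\varepsilon(B_{10}E_{10}+B_{01}E_{01})$ is a channel $Q_1\stoch Q_{\mu}$, because its first term has a positive definite Choi matrix. For this channel, the two displayed maps multiply $E_{10}$ by $\varepsilon\chi(\mu)$ and $\varepsilon\chi(\mu^2)$, respectively. Hence the rule determines $\chi$, and it is involutive exactly when $\chi=1$.
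\end{proof}

A \define{circuit} is a channel built from states, unit maps, and isomorphisms by composition and tensor products. Circuits lie in the domain of every rule. Since $\w$ and $\iota_{\w}$ are the only channels between $(\mA,\w)$ and $\C$, every rule exchanges them. Thus (R1)--(R3) force a rule to run a circuit backwards gate by gate. The next lemma is the controlled-swap construction of~\cite{SLB26}, with a classical control.

\begin{lemma}
\label{lem:mix}
Let $F_0,F_1:(\mB,\xi)\stoch(\mA,\w)$ be channels and let $t\in[0,1]$. Let $\kappa_{\mA}$ be the automorphism of $(\mA\otimes\mA\otimes\C^2,\,\w\otimes\w\otimes p_t)$ that is the identity on the first summand $\mA\otimes\mA$ and the swap on the second, and define $\kappa_{\mB}$ in the same way. Then
\begin{equation}
\label{eq:mix}
(1-t)F_0+tF_1=(\id\otimes\w\otimes p_t)\circ\kappa_{\mA}\circ(F_0\otimes F_1\otimes\id)\circ\kappa_{\mB}\circ(\id\otimes\iota_{\xi}\otimes\iota_{p_t}).
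\end{equation}
Consequently, congruences and domains of rules are preserved by convex combinations.
\end{lemma}

\begin{proof}
The first four maps applied on the right-hand side send $B$ successively to $(B\otimes1,B\otimes1)$, $(B\otimes1,1\otimes B)$, $(F_0(B)\otimes1,1\otimes F_1(B))$, and $(F_0(B)\otimes1,F_1(B)\otimes1)$. The last one then gives the mixture.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Three examples of small systems}
\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The general theorems will be reduced to the following three families of channels.
\begin{enumerate}[i.]
\itemsep0pt
\item On the \define{deterministic bit} $(\C^2,p_0)$, set $N_t(x_0,x_1):=(x_0,\,tx_1+(1-t)x_0)$ for $t\in[0,1]$.
\item On the \define{pure qubit} $Q_0$, let $D_c$ be the dephasing channel that fixes $E_{00}$ and $E_{11}$ and satisfies $D_c(E_{10})=cE_{10}$ and $D_c(E_{01})=\overline{c}E_{01}$, for $c\in\C$ with $|c|\le1$.
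\item On the \define{fair bit} $(\C^2,p_{1/2})$, let $S_t$ be the binary symmetric channel with $S_t(z)=tz$, for $t\in[-1,1]$.
\end{enumerate}
Each family is affine and multiplicative in its parameter, and the parameter $1$ gives the identity. The $N_t$ are distinct but a.e.\ equivalent. The $D_c$ are support equivalent, but no two are a.e.\ equivalent, since $q_0(E_{01}D_c(E_{10}))=c$. No two of the $S_t$ are support equivalent.

\begin{lemma}
\label{lem:collapse}
Let $(T_c)$ be one of these families. If a congruence satisfies $T_x\sim T_y$ for some $x\ne y$, then all $T_c$ with $c$ in the interior of the parameter set are equivalent. If the congruence is also closed, then $T_1\sim T_0$.
\end{lemma}

\begin{proof}
Let $c$ be an interior point. For small $\varepsilon>0$, the number $c':=(c-\varepsilon x)/(1-\varepsilon)$ lies in the parameter set. By Lemma~\ref{lem:mix},
\[
T_c=(1-\varepsilon)T_{c'}+\varepsilon T_x\sim(1-\varepsilon)T_{c'}+\varepsilon T_y=T_{c+\varepsilon(y-x)}.
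\]
The same holds with $x$ and $y$ exchanged. Thus the class of $T_c$ is locally constant, and hence constant, along every open chord parallel to $y-x$. This proves the first claim for the two intervals. For the disc, composing with $D_{\zeta}$ for $|\zeta|=1$ replaces $(x,y)$ by $(\zeta x,\zeta y)$, which gives chords in every direction. The second claim follows by taking limits.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The deterministic bit}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The relation $N_1\sim N_0$ says that resetting a bit already known to be $0$ does nothing. We show that every rule forces this classical relation, and that it generates all of non-commutative a.e.\ equivalence. We first recall that an a.e.\ class has a common completely positive part. For matrices this comes from the Schur complement in~\cite{PR22}, and in general it is the minimal completion of Bhat and Chongdar~\cite{BC24}. We include a proof.

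\begin{lemma}
\label{lem:minimal}
Every channel $F:(\mB,\xi)\stoch(\mA,\w)$ is a sum $F_0+F_1$ of normal completely positive maps $\mB\stoch\mA$ such that $\w\circ F_1=0$ and $F_0$ depends only on the a.e.\ class of $F$.
\end{lemma}

\begin{proof}
Represent $\mA$ as a von Neumann algebra on a Hilbert space $\Hi$, and set $P:=P_{\w}$. Let $F(B)=V^*\pi(B)V$ be a Stinespring dilation with $\pi$ normal and unital. Let $\Pi\in\pi(\mB)'$ be the projection onto the closed span of $\pi(\mB)VP\Hi$, and set
\[
F_0(B):=V^*\pi(B)\Pi V,\qquad F_1(B):=V^*\pi(B)\Pi^{\perp}V.
\]
These maps are normal and completely positive, and $F_1(B)P=0$.

Let $(\pi',V')$ be such a dilation of a channel $F'$ a.e.\ equivalent to $F$, and define $\Pi'$ and $F_0'$ from it. Since $F(B)P=F'(B)P$ for all $B$, the formula $U\pi(B)VPh:=\pi'(B)V'Ph$ defines a partial isometry with
\[
U^*U=\Pi,\qquad UU^*=\Pi',\qquad U\pi(B)=\pi'(B)U,\qquad V'^*U=V^*\Pi.
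\]
Therefore $F_0'(B)=V'^*U\pi(B)U^*V'=F_0(B)$.

Finally, apply this with $F'=F$ and the dilation $(\pi,VW)$, where $W$ is a unitary in the commutant $\mA'$. The projection $\Pi$ is unchanged, so $W^*F_0(B)W=F_0(B)$. Hence $F_0$, and therefore $F_1$, takes values in $\mA$.
\end{proof}

\begin{proposition}
\label{prop:detbit}
Let $\sim$ be a congruence.
\begin{enumerate}[i.]
\itemsep0pt
\item If $\sim$ relates two different channels, then it relates two different $N_t$.
\item If $N_1\sim N_0$, then $\sim$ contains a.e.\ equivalence.
\item If there is a retrodiction rule modulo $\sim$, then $N_1\sim N_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose $F\sim F'$ and $F\ne F'$. Choose $0\le B\le1$ and a normal state $\varphi$ on $\mA$ with $\varphi(F(B))\ne\varphi(F'(B))$. The maps
\[
\Psi(x_0,x_1):=\big(x_01,\;x_1B+x_0(1-B)\big)
\qquad\text{and}\qquad
\Phi(A_0,A_1):=\big(\w(A_0),\varphi(A_1)\big)
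\]
are channels $(\C^2,p_0)\stoch(\mB\otimes\C^2,\xi\otimes p_0)$ and $(\mA\otimes\C^2,\w\otimes p_0)\stoch(\C^2,p_0)$. They satisfy $\Phi\circ(F\otimes\id)\circ\Psi=N_{\varphi(F(B))}$, and likewise for $F'$.

\smallskip\noindent
(ii) Write $F=F_0+F_1$ as in Lemma~\ref{lem:minimal}. Equip $\mB\otimes\C^2\otimes\C^2$ with the state $\xi\otimes p_0\otimes p_0$. Its elements are families $(B_{ij})_{i,j\in\{0,1\}}$, and the state takes the value $\xi(B_{00})$ on such a family. Define channels $\Psi$ from $\mB$ into this algebra and $\Phi$ from this algebra into $\mA$ by
\[
\Psi(B)_{ij}:=\begin{cases}\xi(B)1&\text{if }(i,j)=(1,0)\\ B&\text{otherwise}\end{cases}
\qquad\text{and}\qquad
\Phi\big((B_{ij})\big):=F_0(B_{00})+F_1(B_{11}).
\]
The map $\Phi$ is state-preserving because $\w\circ F_1=0$. The channel $\id\otimes\id\otimes N_0$ replaces $B_{ij}$ by $B_{i0}$. Hence
\[
F=\Phi\circ(\id\otimes\id\otimes N_1)\circ\Psi\sim\Phi\circ(\id\otimes\id\otimes N_0)\circ\Psi=F_0+\xi(\,\cdot\,)\big(1-F_0(1)\big).
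\]
The right-hand side depends only on the a.e.\ class of $F$.

\smallskip\noindent
(iii) Let $\pi$ be the permutation of $\{0,1\}^2$ that fixes $00$ and cycles $10\mapsto11\mapsto01\mapsto10$. Then $\beta(f):=f\circ\pi$ is an automorphism of $(\C^2\otimes\C^2,p_0\otimes p_0)$. The first digit of $\pi(10)$ is $1$, while the first digit of $\pi^{-1}(10)$ is $0$. Therefore
\[
(\id\otimes p_0)\circ\beta\circ(\id\otimes\iota_{p_0})=N_1
\qquad\text{and}\qquad
(\id\otimes p_0)\circ\beta^{-1}\circ(\id\otimes\iota_{p_0})=N_0.
\]
The second circuit is the first one run backwards, so $N_1^{R}\sim N_0$. But $N_1$ is the identity, so $N_1^R\sim N_1$ by (R3).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The pure qubit}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For a unitary $U\in\mA$, let $\alpha_U$ be conjugation by $1\otimes E_{00}+U\otimes E_{11}$ on $\mA\otimes\Mtwo$. In block form,
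\[
\alpha_U\begin{bmatrix}A_{00}&A_{01}\\A_{10}&A_{11}\end{bmatrix}
=\begin{bmatrix}A_{00}&A_{01}U^*\\UA_{10}&UA_{11}U^*\end{bmatrix}.
\]
The top-left entry is unchanged, so $\alpha_U$ preserves $\w\otimes q_0$ for \emph{every} unitary $U$. Now let $F:(\mB,\xi)\stoch(\mA,\w)$ be a channel and let $U\in\mA$ and $V\in\mB$ be unitaries. Evaluating on the four matrix units gives
\begin{equation}
\label{eq:test}
(\w\otimes\id)\circ\alpha_U\circ(F\otimes\id)\circ\alpha_V\circ(\iota_{\xi}\otimes\id)=D_{\w(UF(V))}
\end{equation}
as channels $Q_0\stoch Q_0$.

\begin{remark}
The left-hand side of~\eqref{eq:test} is the standard interferometric circuit for measuring two-time correlations~\cite{SOGKL02}. Lie and Kwon used such circuits to give an operational meaning to states over time~\cite{LK25}. The point here is that every gate is state-preserving for product priors, so the axioms prescribe how to reverse it.
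\end{remark}

\begin{proposition}
\label{prop:qubit}
Let $\sim$ be a congruence.
\begin{enumerate}[i.]
\itemsep0pt
\item If $\sim$ relates two channels that are not a.e.\ equivalent, then it relates two different $D_c$.
\item If $D_1\sim D_0$ and $\sim$ contains a.e.\ equivalence, then $\sim$ contains support equivalence.
\item Let $F:(\mB,\xi)\stoch(\mA,\w)$ lie in the domain of a rule $R$ modulo $\sim$, and let $U\in\mA$ and $V\in\mB$ be unitaries. Then
\[
D_{\overline{c}}\sim D_{\overline{d}},\qquad\text{where}\quad c:=\w\big(UF(V)\big)\quad\text{and}\quad d:=\xi\big(F^{R}(U)V\big).
\]
\end{enumerate}
The first and third statements also hold in the $C^*$ setting.
\end{proposition}

\begin{proof}
(i) Unitaries span a unital $C^*$-algebra. So if $F$ and $F'$ are not a.e.\ equivalent, then $\w(UF(V))\ne\w(UF'(V))$ for some unitaries $U$ and $V$. Now use~\eqref{eq:test}.

\smallskip\noindent
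(ii) Set $P:=P_{\w}$ and $\Gamma(A):=PAP+P^{\perp}AP^{\perp}$. The self-adjoint unitary $W:=P\otimes1+P^{\perp}\otimes X$ acts as the identity on the support $P\otimes E_{00}$, so $\Ad_W$ preserves $\w\otimes q_0$. Since
\[
\Ad_W(A\otimes1)=\Gamma(A)\otimes1+\big(A-\Gamma(A)\big)\otimes X,
\]
the channel
\[
(\id\otimes q_0)\circ\Ad_W\circ(\id\otimes D_c)\circ\Ad_W\circ(\id\otimes\iota_{q_0})
\]
equals $\id_{\mA}$ for $c=1$ and $\Gamma$ for $c=0$. Thus $\id_{\mA}\sim\Gamma$. If $F$ and $F'$ are support equivalent, then $\Gamma(F(B))P=\Gamma(F'(B))P$ for all $B$, so $\Gamma\circ F$ and $\Gamma\circ F'$ are a.e.\ equivalent. Hence $F\sim\Gamma\circ F\sim\Gamma\circ F'\sim F'$.

\smallskip\noindent
(iii) Every factor on the left of~\eqref{eq:test} lies in the domain. Applying (R1)--(R3), and then~\eqref{eq:test} for the channel $F^R$, gives
\begin{equation}
\label{eq:reversedtest}
(D_c)^{R}\sim(\xi\otimes\id)\circ\alpha_{V^*}\circ(F^{R}\otimes\id)\circ\alpha_{U^*}\circ(\iota_{\w}\otimes\id)=D_{\xi(V^*F^{R}(U^*))}=D_{\overline{d}}.
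\end{equation}
We compute $(D_c)^R$ a second time. The number $c$ is the average of two numbers of modulus one, so $c=q_1(V_0)$ for a diagonal unitary $V_0\in\Mtwo$. Apply~\eqref{eq:reversedtest} to the identity channel on $Q_1$ and the unitaries $1$ and $V_0$. Since $\id^R\sim\id$, this gives $(D_c)^R\sim D_{\overline{c}}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The fair bit}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{proposition}
\label{prop:fairbit}
Let $\sim$ be a congruence.
\begin{enumerate}[i.]
\itemsep0pt
\item If $\sim$ relates two channels that are not support equivalent, then it relates two different $S_t$. Thus every non-degenerate congruence is contained in support equivalence.
\item If $\sim$ is closed and $S_1\sim S_0$, then $\sim$ relates any two channels with the same source and target.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose $F\sim F'$ are not support equivalent. Since both are unital, there is a self-adjoint $B$ with $\lVert B\rVert\le1$ and $\xi(B)=0$ such that $A_0:=F(B)-F'(B)$ satisfies $P_{\w}A_0P_{\w}\ne0$. Note that $\w(A_0)=0$.

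The GNS representation of $\w$ is faithful on the supported corner. As $Y$ ranges over its commutant, the vectors $Y\Omega_{\w}$ form a dense subspace of $P_{\w}\Hi_{\w}$. So for some contraction $Y$ in the commutant, the normal functional $\varphi(A):=\langle Y\Omega_{\w},AY\Omega_{\w}\rangle$ satisfies $\varphi(A_0)\ne0$. It also satisfies $0\le\varphi\le\w$. Set $\delta:=\varphi-\varphi(1)\w$. Then $\w\pm\delta$ are states and $\delta(A_0)\ne0$.

The formulas $\Psi(1):=1$, $\Psi(z):=B$, and $\Phi(A):=\w(A)1+\delta(A)z$ therefore define channels from the fair bit to $(\mB,\xi)$ and from $(\mA,\w)$ to the fair bit. We have $\Phi\circ F\circ\Psi=S_{\delta(F(B))}$, and likewise for $F'$. The two parameters differ by $\delta(A_0)$.

\smallskip\noindent
(ii) With $\kappa_{\mA}$ as in Lemma~\ref{lem:mix}, the channel
\[
(\id\otimes\w\otimes p_{1/2})\circ\kappa_{\mA}\circ(\id\otimes\id\otimes S_t)\circ\kappa_{\mA}\circ(\id\otimes\iota_{\w}\otimes\iota_{p_{1/2}})
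\]
equals $\id_{\mA}$ for $t=1$ and $H:=\frac12(\id_{\mA}+\iota_{\w}\circ\w)$ for $t=0$. Hence $\id_{\mA}\sim H^k$ for all $k$, and closedness gives $\id_{\mA}\sim\iota_{\w}\circ\w$. Thus every $F:(\mB,\xi)\stoch(\mA,\w)$ satisfies $F\sim\iota_{\w}\circ\w\circ F=\iota_{\w}\circ\xi$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A derivation of a.e.\ equivalence and the Bayes condition}
\label{sec:bayes}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The first theorem of this section does not involve retrodiction. It lists all closed notions of almost everywhere equality.

\begin{theorem}[Classification of closed congruences]
\label{thm:four}
In the finite-dimensional setting and in the von Neumann setting, there are exactly four closed congruences. In increasing order, they are equality, a.e.\ equivalence, support equivalence, and the relation identifying all channels with the same source and target.
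\end{theorem}

\begin{proof}
These four relations are closed congruences, and the families $N_t$, $D_c$, and $S_t$ show that they are distinct. Let $\sim$ be a closed congruence.

If $\sim$ is not equality, then $N_1\sim N_0$ by Proposition~\ref{prop:detbit}.i and Lemma~\ref{lem:collapse}. So $\sim$ contains a.e.\ equivalence by Proposition~\ref{prop:detbit}.ii.

If this containment is strict, then $D_1\sim D_0$ by Proposition~\ref{prop:qubit}.i and Lemma~\ref{lem:collapse}. So $\sim$ contains support equivalence by Proposition~\ref{prop:qubit}.ii.

If this containment is also strict, then $S_1\sim S_0$ by Proposition~\ref{prop:fairbit}.i and Lemma~\ref{lem:collapse}. So $\sim$ is the fourth relation by Proposition~\ref{prop:fairbit}.ii.
\end{proof}

\begin{theorem}[The Bayes condition is forced]
\label{thm:forced}
Work in the finite-dimensional, von Neumann, or $C^*$ setting. Let $\sim$ be a congruence that does not relate two different dephasing channels $D_c$ on the pure qubit, such as a.e.\ equivalence. If $R$ is a retrodiction rule modulo $\sim$, then $F^R$ is a Bayesian inverse of $F$ for every $F$ in its domain.
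\end{theorem}

\begin{proof}
Proposition~\ref{prop:qubit}.iii gives $\xi(F^R(U)V)=\w(UF(V))$ for all unitaries $U\in\mA$ and $V\in\mB$. Both sides are bilinear and unitaries span, so~\eqref{eq:bayes} holds.
\end{proof}

\begin{corollary}
\label{cor:domain}
In each of the three settings, a channel lies in the domain of some retrodiction rule modulo a.e.\ equivalence if and only if it has a Bayesian inverse. Any two such rules agree wherever both are defined. No such rule is defined on all channels between finite-dimensional algebras with faithful states.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:forced}, Proposition~\ref{prop:bayesisrule}, the a.e.\ uniqueness of Bayesian inverses, and Example~\ref{ex:weak}.
\end{proof}

\begin{remark}
In finite dimensions, the existence criterion of~\cite{PR22} therefore describes the largest possible domain of a rule modulo a.e.\ equivalence. The corollary constrains channels between \emph{faithful} states as well, although a.e.\ equivalence and support equivalence both reduce to equality there. The constraint arises because such a channel can be placed next to an idle pure qubit.
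\end{remark}

Recall that a \define{disintegration} of a channel $F$ is a channel $G$ in the opposite direction such that $G\circ F$ is a.e.\ equivalent to the identity~\cite{PR23}. The next theorem makes no topological assumption.

\begin{theorem}
\label{thm:total}
In the finite-dimensional or von Neumann setting, let $R$ be a retrodiction rule modulo a non-degenerate congruence $\sim$. Then $\sim$ contains a.e.\ equivalence and is contained in support equivalence. If the domain of $R$ contains a $^*$-homomorphism with no disintegration, then $\sim$ is support equivalence. This is the case, in particular, if $R$ is defined on all channels.
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:detbit}.ii--iii and Proposition~\ref{prop:fairbit}.i.

Let $F:(\mB,\xi)\to(\mA,\w)$ be a $^*$-homomorphism in the domain that has no disintegration, and set $G:=F^R$. There is then a unitary $V\in\mB$ with $G(F(V))\Omega_{\xi}\ne V\Omega_{\xi}$. Set $c:=\xi\big(V^*G(F(V))\big)$. Since
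\[
0<\big\lVert G(F(V))\Omega_{\xi}-V\Omega_{\xi}\big\rVert^2\le2-2\,\mathrm{Re}\,c,
\]
we have $c\ne1$. Proposition~\ref{prop:qubit}.iii, applied to the unitaries $F(V)^*$ and $V$, gives $D_1\sim D_c$. Hence $D_1\sim D_{(1+c)/2}$ by Lemma~\ref{lem:mix}. Both $(1+c)/2$ and $0$ lie in the open unit disc, so Lemma~\ref{lem:collapse} gives $D_1\sim D_0$. By Proposition~\ref{prop:qubit}.ii, $\sim$ is support equivalence.

For the last claim, consider the $^*$-homomorphism $(\C^2,p_{1/2})\to Q_0$ sending $z$ to $X$. A channel in the opposite direction is a pair of states with average $q_0$. Since $q_0$ is pure, both states equal $q_0$. Such a channel sends $X$ to $0$, so it is not a disintegration.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Retrodiction on the supported corner in finite dimensions}
\label{sec:support}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

All algebras in this section are finite-dimensional.

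\begin{theorem}
\label{thm:character}
Let $R$ be a retrodiction rule with arbitrary domain $\Dom$ modulo a non-degenerate congruence. Then there is a character $\chi$ such that $F^R$ is support equivalent to $F^{\chi}$ for every $F\in\Dom$.
\end{theorem}

\begin{remark}
For rules defined on all channels between matrix algebras with faithful states, this is essentially~\cite[Proposition~1]{SLB26}. The argument there passes through channels that connect a given prior to a maximally mixed one, and these need not belong to $\Dom$. The new point is that the domain is arbitrary, so the only auxiliary channels at our disposal are circuits.
\end{remark}

\begin{notation}
A \define{matrix unit of ratio $\lambda$} for $(\mA,\w)$ is an operator $f=|i\rangle\langle j|$ in one matrix block of $\mA$, where $|i\rangle$ and $|j\rangle$ belong to an orthonormal eigenbasis of the density of $\w$ and their eigenvalues satisfy $r_i=\lambda r_j>0$. Such operators span the supported corner, and $\theta_{\w}(f)=\chi(\lambda)f$. A tensor product of matrix units is a matrix unit, and the ratios multiply. For $\lambda>0$, the element $E:=E_{10}$ is a matrix unit of ratio $\lambda$ for $Q_{\lambda}$.
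\end{notation}

\begin{lemma}
\label{lem:probe}
Let $f=|i\rangle\langle j|$ be a matrix unit of ratio $\lambda$ for $(\mA,\w)$ with $i\ne j$. There are circuits $J_f:Q_{\lambda}\stoch(\mA,\w)$ and $J'_f:(\mA,\w)\stoch Q_{\lambda}$ such that
\[
J_f(E)=f\qquad\text{and}\qquad q_{\lambda}\big(E^*J_f'(A)\big)=\w(f^*A)\quad\forall\;A\in\mA.
\]
\end{lemma}

\begin{proof}
Let $W\in\mA\otimes\Mtwo$ be the self-adjoint unitary that exchanges $|i\rangle\otimes|0\rangle$ with $|j\rangle\otimes|1\rangle$ and fixes their orthogonal complement. These two vectors have the same eigenvalue for the density of $\w\otimes q_{\lambda}$, so $\Ad_W$ preserves this state. A direct calculation gives
\begin{equation}
\label{eq:swap}
W(1\otimes E)W=f\otimes1+(1-ff^*-f^*f)\otimes E.
\end{equation}
Set
\[
J_f:=(\id\otimes q_{\lambda})\circ\Ad_W\circ(\iota_{\w}\otimes\id)
\qquad\text{and}\qquad
J_f':=(\w\otimes\id)\circ\Ad_W\circ(\id\otimes\iota_{q_{\lambda}}).
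\]
Since $q_{\lambda}(E)=0$, equation~\eqref{eq:swap} gives $J_f(E)=f$. Invariance of the state and the adjoint of~\eqref{eq:swap} give
\[
q_{\lambda}\big(E^*J_f'(A)\big)=(\w\otimes q_{\lambda})\big(W(1\otimes E^*)W(A\otimes1)\big)=\w(f^*A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:character}]
By Proposition~\ref{prop:fairbit}.i, the channel
\[
K(F):=\big((F^{R})_s\big)^{\flat}:P_{\xi}\mB P_{\xi}\stoch P_{\w}\mA P_{\w}
\]
is well defined for each $F:(\mB,\xi)\stoch(\mA,\w)$ in $\Dom$. By (R1)--(R3), $K$ preserves composition and tensor products, and $K(F)=F_s$ whenever $F$ is a circuit. Applying $K$ to~\eqref{eq:mix} with $0<t<1$ produces the same circuit on the supported corners, with $K(F_0)$ and $K(F_1)$ in place of $F_0$ and $F_1$. Hence $K$ preserves convex combinations. It suffices to find a character such that
\begin{equation}
\label{eq:goal}
K(F)=\theta_{\w}\circ F_s\circ\theta_{\xi}^{-1}\qquad\forall\;F\in\Dom,
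\end{equation}
since applying $\flat$ then gives $(F^R)_s=(F^{\chi})_s$. We do this in three steps.

\begin{enumerate}[i.]
\item \emph{Channels between qubits.}
For $\mu,\lambda>0$, let $\Dom_{\mu\lambda}$ be the convex set of channels $T:Q_{\lambda}\stoch Q_{\mu}$ in $\Dom$. We claim that $K$ extends linearly to its complex span. Suppose $\sum_ka_kT_k=0$ with $T_k\in\Dom_{\mu\lambda}$. The $T_k$ are $*$-preserving, so the same relation holds for the real parts and for the imaginary parts of the $a_k$. Real coefficients in such a relation sum to zero by unitality, so a non-trivial real relation is a multiple of an equality between two convex combinations. Hence $\sum_ka_kK(T_k)=0$, which proves the claim.

For $|\zeta|=1$, the map $D_{\zeta}$ is an automorphism of every $Q_{\lambda}$, and
\[
\Lambda:=\frac13\sum_{\zeta^3=1}\overline{\zeta}D_{\zeta}
\]
is the projection $B\mapsto B_{10}E$. Since $K(D_{\zeta}\circ T\circ D_{\zeta'})=D_{\zeta}\circ K(T)\circ D_{\zeta'}$, the linear extension sends $\Lambda\circ T\circ\Lambda$ to $\Lambda\circ K(T)\circ\Lambda$.

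For any channel $T:Q_{\lambda}\stoch Q_{\mu}$, set $m(T):=q_{\mu}(E^*T(E))$, so that $\Lambda\circ T\circ\Lambda=(1+\mu)m(T)\Lambda$. These maps span a space of dimension at most one. By linearity, there is a number $\gamma(\mu,\lambda)$ with
\begin{equation}
\label{eq:gamma}
m\big(K(T)\big)=\gamma(\mu,\lambda)\,m(T)\qquad\forall\;T\in\Dom_{\mu\lambda}.
\end{equation}
Let $\Sigma$ be the set of pairs $(\mu,\lambda)$ for which $m$ does not vanish identically on $\Dom_{\mu\lambda}$. For these pairs, $\gamma(\mu,\lambda)$ is unique.

\item \emph{Arbitrary channels.}
Let $F:(\mB,\xi)\stoch(\mA,\w)$ be in $\Dom$, and let $f\in\mB$ and $g\in\mA$ be matrix units of ratios $\lambda$ and $\mu$. We claim that
\begin{equation}
\label{eq:coefficients}
\w\big(g^*K(F)(f)\big)=\gamma(\mu,\lambda)\,\w\big(g^*F(f)\big),
\end{equation}
and that $\w(g^*F(f))=0$ unless $(\mu,\lambda)\in\Sigma$.

Suppose first that $f$ and $g$ are both off-diagonal. Then $T:=J_g'\circ F\circ J_f$ lies in $\Dom_{\mu\lambda}$, and $K(T)=(J_g')_s\circ K(F)\circ(J_f)_s$. Lemma~\ref{lem:probe} gives $m(T)=\w(g^*F(f))$ and $m(K(T))=\w(g^*K(F)(f))$, so the claim follows from~\eqref{eq:gamma}.

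In general, apply this case to $F\otimes\id_{Q_1}$ and the off-diagonal matrix units $f\otimes E$ and $g\otimes E$. The ratios are unchanged, and both coefficients in~\eqref{eq:coefficients} are multiplied by $q_1(E^*E)=\frac12$.

\item \emph{The character.}
Identity channels show that $(\lambda,\lambda)\in\Sigma$ and $\gamma(\lambda,\lambda)=1$. Let $T\in\Dom_{\mu\lambda}$ and $T'\in\Dom_{\mu'\lambda'}$ satisfy $m(T)m(T')\ne0$. Applying the second step to $T\otimes T'$ with $f=g=E\otimes E$ gives
\[
(\mu\mu',\lambda\lambda')\in\Sigma\qquad\text{and}\qquad\gamma(\mu\mu',\lambda\lambda')=\gamma(\mu,\lambda)\gamma(\mu',\lambda').
\]
Every channel $T:Q_{\lambda}\stoch Q_{\mu}$ is $*$-preserving, so $q_{\mu}(ET(E^*))=\mu\,\overline{m(T)}$. Applying the second step to $T$ with $f=g=E^*$ therefore gives
\[
(\mu^{-1},\lambda^{-1})\in\Sigma\qquad\text{and}\qquad\gamma(\mu^{-1},\lambda^{-1})=\overline{\gamma(\mu,\lambda)}.
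\]
Thus $\Sigma$ is a subgroup of $\mathbb{R}_{>0}\times\mathbb{R}_{>0}$ containing the diagonal, and $\gamma:\Sigma\to U(1)$ is a homomorphism that is trivial on the diagonal. It follows that $\gamma(\mu,\lambda)=\chi(\mu/\lambda)$ on $\Sigma$, for a homomorphism $\chi$ defined on a subgroup of $\mathbb{R}_{>0}$. Since $U(1)$ is divisible, $\chi$ extends to a character.
\end{enumerate}

For this character and all $F$, $f$, and $g$ as in the second step,
\[
\w\Big(g^*\big(\theta_{\w}\circ F_s\circ\theta_{\xi}^{-1}\big)(f)\Big)=\chi(\mu/\lambda)\,\w\big(g^*F(f)\big)=\w\big(g^*K(F)(f)\big),
\]
where all three terms vanish if $(\mu,\lambda)\notin\Sigma$. Matrix units span the supported corners, and $\w$ is faithful on its corner. This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:total}, $\sim$ lies between a.e.\ equivalence and support equivalence, and it equals the latter if $\Dom$ contains every channel. If $\sim$ is closed, it equals one of the two by Theorem~\ref{thm:four}. The rule is described in the first case by Theorem~\ref{thm:forced} and, in finite dimensions, in the second case by Theorem~\ref{thm:character}.
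\end{proof}

Call a rule \define{maximal} iff it has no extension to a larger domain modulo the same congruence.

\begin{corollary}
\label{cor:two}
In finite dimensions, every retrodiction rule modulo a closed non-degenerate congruence is a restriction of a maximal one. The maximal rules are Bayesian inversion modulo a.e.\ equivalence and the twisted Petz maps modulo support equivalence. Exactly two of the maximal rules are involutive: Bayesian inversion and the untwisted Petz map.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Propositions~\ref{prop:bayesisrule} and~\ref{prop:petzisrule}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The role of closedness and parallel composition}
\label{sec:hypotheses}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We end with two finite-dimensional examples. Both use the measurement $M$ of Example~\ref{ex:weak}, which has no Bayesian inverse.

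\begin{example}
Closedness cannot be removed from the dichotomy. For a contraction $L$, let $L^{\natural}$ be its restriction to the subspace $\ker(1-L^*L)$ on which it is isometric, regarded as a partially defined injection. This operation preserves composition of partial maps and tensor products, and $(L^*)^{\natural}=(L^{\natural})^{-1}$. Declare $F\sim F'$ iff $F_s=F'_s$ and $L_F^{\natural}=L_{F'}^{\natural}$. This is a non-degenerate congruence. It satisfies $D_c\sim D_0$ exactly when $|c|<1$, so it is not closed and lies strictly between a.e.\ equivalence and support equivalence.

Let $\Dom$ consist of the channels $F$ for which there is a channel $G$ in the opposite direction with $G_s=(F_s)^{\flat}$ and $L_G^{\natural}=(L_F^{\natural})^{-1}$. These conditions determine the $\sim$-class of $G$. They are stable under composition and tensor products, and they hold for states, unit maps, and isomorphisms with their usual reverses. So $F^R:=G$ is a retrodiction rule modulo $\sim$.

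Its domain contains $M$. Indeed, $M$ is the average of a sharp measurement and a channel that factors through $\C$, and $M^{\flat}$ is the average of their Petz maps. Hence $L_M$ and $L_{M^{\flat}}$ are isometric only on multiples of the cyclic vectors.
\end{example}

\begin{example}
Parallel composition cannot be removed from Theorem~\ref{thm:forced}. Consider the symmetrized condition
\[
\xi\big(G(A)B+BG(A)\big)=\w\big(AF(B)+F(B)A\big)\qquad\forall\;A\in\mA,\;B\in\mB
\]
studied in~\cite{PF23}. If two channels $G$ and $G'$ satisfy it, subtracting and setting $B:=(G(A)-G'(A))^*$ shows that they are a.e.\ equivalent. The channels $F$ that admit a solution include the states, unit maps, and isomorphisms, and they are closed under composition. The solutions satisfy (R1) and (R3) modulo a.e.\ equivalence.

For $F=M$, the pair of states with densities $\rho\pm X/4$ is a solution, because $\rho X+X\rho=X$ and both matrices are positive. By Corollary~\ref{cor:domain}, this way of reversing $M$ cannot be part of any rule modulo a.e.\ equivalence that also respects tensor products.
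\end{example}

\end{document}
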